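\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,urlcolor=black,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A case-free proof of the Rao-Blackwell theorem\\ for e-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of de Roos, Chugg, Gr\"unwald and Ramdas that Rao-Blackwellizing an e-variable never lowers its expected concave utility. The proof covers infinite values, infinite means, and utilities that are neither monotone nor bounded. It uses no truncation, no convergence theorem, no case distinction and no form of Jensen's inequality. Its main step is that a line is a monotone function.
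\end{abstract}

\section{Introduction}

Averaging an estimator given a sufficient statistic cannot raise its risk under a convex loss. This is the theorem of \citet{rao} and \citet{blackwell}. Its counterpart for e-variables, the $[0,\infty]$-valued statistics whose mean is at most one under the null, is due to \citet[Theorem~1]{deroos}: the same averaging preserves validity and cannot lower expected concave utility.

For integrable variables this is an instance of the conditional Jensen inequality. Under the alternative, however, an e-variable may have infinite mean or be infinite itself, and the utility may be infinite at $0$ and at $\infty$. The theorem asks only that the two expected utilities be defined, and the work lies in reaching that generality.

Several versions of Jensen's inequality dispense with integrability. \citet[Proposition~A.7]{wang} treat nonnegative concave functions, by monotone convergence from the integrable case. \citet[Lemma~13]{butucea} prove an unconditional inequality for real-valued variables, and \citet[Theorem~2]{cote} invoke the conditional one for convex functions that are finite on all of $\R$. The version needed here is Lemma~2 of \citet{deroos}. Its proof truncates the variable on both sides, applies the integrable inequality, and removes the truncations by conditional convergence theorems in three cases, according to the limits of the utility. A further truncation, of the utility itself, completes it.

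This note replaces that argument by a few lines. We start, as in the textbook proof for integrable variables \citep{williams,durrett}, by conditioning countably many lines that lie above the utility. That proof next needs the utility to be the infimum of the lines, which for supporting lines can be false at $\infty$. Our contribution is to finish instead with inequality~\eqref{eq:key} below, which treats all points of $[0,\infty]$ and all utilities alike.

\section{A short proof of the Rao-Blackwell theorem}

\subsection{Preliminaries}
\label{sec:prelim}

Let $\{P_\theta\}_{\theta\in\Theta}$ be probability measures on $(\Omega,\calF)$, with null hypothesis $\Theta_0\subseteq\Theta$. An \emph{e-variable} is a measurable $E:\Omega\to[0,\infty]$ such that $\E_\theta[E]\le1$ for each $\theta\in\Theta_0$. If $S$ is a sufficient statistic, then a single $[0,\infty]$-valued function of $S$ is a version of $\E_\theta[E\mid S]$ for all $\theta$ at once. It is denoted by $\E_\Theta[E\mid S]$, and its existence is all that we need from sufficiency.

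For $Y$ with values in $[-\infty,\infty]$, we call $\E[Y]$ \emph{defined} when $Y^+$ or $Y^-$ is integrable. In that case $\E[Y\mid\calG]=\E[Y^+\mid\calG]-\E[Y^-\mid\calG]$ for any $\sigma$-field $\calG\subseteq\calF$. We put $0\cdot(\pm\infty)=0$. Whenever $\E[Y]$ and $\E[Z]$ are defined, the usual rules hold \citep[Chapter~2, Section~7]{shiryaev}:
\begin{enumerate}
\item[(a)] if $Y\le Z$, then $\E[Y\mid\calG]\le\E[Z\mid\calG]$ a.s.;
\item[(b)] $\E[a+bY\mid\calG]=a+b\,\E[Y\mid\calG]$ a.s.\ for $a,b\in\R$;
\item[(c)] the expectation of $\E[Y\mid\calG]$ is defined and equals $\E[Y]$.
\end{enumerate}

A \emph{concave utility function} is a concave $f:(0,\infty)\to\R$, whose values at $0$ and $\infty$ are taken to be its limits there. It is thus a continuous map from $[0,\infty]$ to $[-\infty,\infty]$. At each $q\in(0,\infty)$ it has a \emph{supporting line} $\ell_q(x)=a_q+b_qx$, meaning that $\ell_q(q)=f(q)$ and $f\le\ell_q$ on $(0,\infty)$. A line is continuous and monotone on $[0,\infty]$, and by continuity $f\le\ell_q$ holds on all of $[0,\infty]$.

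These standard facts are checked in Appendix~\ref{sec:omitted}.

\subsection{Main result}

\begin{theorem}[\citealp{deroos}]
\label{thm:main}
Suppose that $E$ is an e-variable and that $S$ is sufficient for $\Theta$. Then $G=\E_\Theta[E\mid S]$ is also an e-variable. For every $\theta\in\Theta$ and every concave utility function $f$ such that $\E_\theta[f(E)]$ and $\E_\theta[f(G)]$ are defined,
\[
\E_\theta[f(G)]\ge\E_\theta[f(E)].
\]
\end{theorem}

\begin{proof}
By (c), $\E_\theta[G]=\E_\theta[E]$ for all $\theta$, so $G$ is an e-variable.

Fix $\theta$ and $f$. Let $D$ be the set of positive rationals, $M=\sup_{p\in D}f(p)\le\infty$, and $H=\E_\theta[f(E)\mid S]$. We have $f(E)\le M$ by continuity, and $f(E)\le\ell_q(E)$ for each $q\in D$. Since $D$ is countable, (a) and (b) show that outside a single $P_\theta$-null set,
\begin{equation}
\label{eq:bounds}
H\le M\qquad\text{and}\qquad H\le\ell_q(G)\quad\text{for all }q\in D.
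\end{equation}
Fix an outcome at which \eqref{eq:bounds} holds, and let $p\in D$. If $q\in D$ lies in the closed interval with endpoints $p$ and $G$, then, because $\ell_q$ is monotone,
\begin{equation}
\label{eq:key}
f(q)=\ell_q(q)\ge\min\{\ell_q(p),\ell_q(G)\}\ge\min\{f(p),H\}.
\end{equation}
Such $q$ are dense in that interval, so $f(G)\ge\min\{f(p),H\}$ by continuity. Taking the supremum over $p\in D$ gives $f(G)\ge\min\{M,H\}=H$. Hence $\E_\theta[f(G)]\ge\E_\theta[H]=\E_\theta[f(E)]$ by (c).
\end{proof}

\begin{remark}
The proof includes the outcomes with $G=0$ or $G=\infty$. The interval is then $[0,p]$ or $[p,\infty]$, and the appeal to continuity is just the definition of $f(0)$ or $f(\infty)$. If $G=p$, the interval is the single point $q=p$. From \eqref{eq:bounds} onwards, quantities are only compared and never added or subtracted, so it does not matter which of them are infinite.
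\end{remark}

\begin{remark}
The null hypothesis enters only in the first sentence of the proof. As in \citet[Remark~1]{deroos}, the utility comparison therefore holds for any $[0,\infty]$-valued $E$.
\end{remark}

The next example shows why the bound $H\le M$ is kept in \eqref{eq:bounds}.

\begin{example}
\label{ex:power}
Let the data be $(S,W)$, where $S=0$ under the null, $S=1$ under the alternative, and $W$ has density $w^{-2}$ on $[1,\infty)$ under both. Then $S$ is sufficient and $E=SW$ is an e-variable. Under the alternative, $E$ is finite while $G=\infty$. Take the power utility $f(x)=-1/x$, whose supporting lines are $\ell_q(x)=x/q^2-2/q$. Then $\ell_q(G)=\infty$ for every $q$, although $f(G)=0$. The lines thus say nothing about $H$, and it is the bound $H\le M=0$ that gives $H\le f(G)$.
\end{example}

\subsection{Comparison with the classical arguments}

Besides the truncation argument described in the introduction, two textbook proofs of the integrable inequality can be adapted to give Theorem~\ref{thm:main}.

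The first writes $f$ as an infimum of countably many lines; see \citet[Sections~9.7 and~9.8]{williams} or \citet[Theorem~4.1.10]{durrett}. It is the closest to ours, and the step leading to \eqref{eq:bounds} is taken from it. The adaptation must establish the representation on all of $[0,\infty]$, where by Example~\ref{ex:power} supporting lines are not enough. The direct way is to add the constant $M$, bound the slopes near interior points, examine the point $0$, where the slopes may be unbounded, and examine $\infty$ according to whether or not $f$ is nondecreasing. Inequality~\eqref{eq:key} replaces all of these checks and never refers to a slope.

The second uses the supporting line at the random point $G$ \citep[Section~34]{billingsley}. It needs a measurable choice of slope, and a localization to make the term $f'(G)(E-G)$ integrable. It also needs separate arguments on $\{G=0\}$ and $\{G=\infty\}$, where no such line need exist. None of these steps occurs above.

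We know of no earlier use of \eqref{eq:key} for this purpose, though a step this elementary may have been noticed before.

\section{Applications}

The proof of Theorem~\ref{thm:main} gives the almost sure inequality $H\le f(G)$, and it uses nothing special about $\sigma(S)$ or about the endpoints $0$ and $\infty$. It therefore also yields the following.

\begin{corollary}
\label{cor:jensen}
Let $I\subseteq\R$ be a nonempty open interval with closure $\bar I$ in $[-\infty,\infty]$, and let $f:I\to\R$ be concave and extended to $\bar I$ by its limits. Let $Y$ take values in $\bar I$, with $\E[Y]$ and $\E[f(Y)]$ defined. Then, for every $\sigma$-field $\calG\subseteq\calF$,
\[
\E[f(Y)\mid\calG]\le f(\E[Y\mid\calG])\quad\text{a.s.}
\]
Consequently, $\E[f(Y)]\le\E[f(\E[Y\mid\calG])]$ if the right-hand side is defined.
\end{corollary}

\begin{proof}
By (a), $G=\E[Y\mid\calG]$ lies in $\bar I$ almost surely. Repeat the proof of Theorem~\ref{thm:main} with $D=\Q\cap I$ and $H=\E[f(Y)\mid\calG]$.
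\end{proof}

For $I=(0,\infty)$, the mean $\E[Y]$ is always defined, and we recover the whole of Lemma~2 of \citet{deroos}. The simplification thus carries over to the concave utility comparisons in their Appendix~A, for compound e-variables, asymptotic e-variables and e-processes. For $I=\R$ and $-f$ a convex loss, we obtain the classical Rao-Blackwell inequality for estimators whose mean is defined but possibly infinite.

\section{Discussion}

Infinite values cause trouble when one subtracts them or passes limits through expectations. The proof above conditions first, and takes its one limit afterwards, at a fixed outcome. This is why the general theorem costs no more than the integrable one. The argument does rely on the order of the real line. For concave functions of several variables, limits at the boundary need not exist, so a version for joint utilities of several e-variables would first need a convention for the boundary values.

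{\small
\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley}
P.~Billingsley.
\newblock \emph{Probability and Measure}.
\newblock Wiley, third edition, 1995.

\bibitem[Blackwell(1947)]{blackwell}
D.~Blackwell.
\newblock Conditional expectation and unbiased sequential estimation.
\newblock \emph{The Annals of Mathematical Statistics}, 18(1):105--110, 1947.

\bibitem[Butucea et~al.(2026)]{butucea}
C.~Butucea, J.-F. Delmas, A.~Dutfoy, and A.~Schoonaert.
\newblock Csisz\'ar indices and interpolating copulas.
\newblock arXiv:2603.29884, 2026.

\bibitem[C\^ot\'e et~al.(2026)]{cote}
B.~C\^ot\'e, L.~Hu, and R.~Wang.
\newblock Martingale representations without finite or well-defined mean.
\newblock arXiv:2611.10878, 2026.

\bibitem[Durrett(2019)]{durrett}
R.~Durrett.
\newblock \emph{Probability: Theory and Examples}.
\newblock Cambridge University Press, fifth edition, 2019.

\bibitem[Rao(1945)]{rao}
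C.~R. Rao.
\newblock Information and the accuracy attainable in the estimation of statistical parameters.
\newblock \emph{Bulletin of the Calcutta Mathematical Society}, 37(3):81--91, 1945.

\bibitem[de~Roos et~al.(2026)]{deroos}
D.~de~Roos, B.~Chugg, P.~Gr\"unwald, and A.~Ramdas.
\newblock Rao-Blackwellized e-variables.
\newblock \emph{Biometrika}, 2026. Numbering follows arXiv:2512.16759, version of October 2026.

\bibitem[Shiryaev(2016)]{shiryaev}
A.~N. Shiryaev.
\newblock \emph{Probability-1}.
\newblock Springer, third edition, 2016.

\bibitem[Wang and Ramdas(2025)]{wang}
H.~Wang and A.~Ramdas.
\newblock The extended Ville's inequality for nonintegrable nonnegative supermartingales.
\newblock \emph{Bernoulli}, 31(4):2723--2746, 2025.

\bibitem[Williams(1991)]{williams}
D.~Williams.
\newblock \emph{Probability with Martingales}.
\newblock Cambridge University Press, 1991.

\end{thebibliography}
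}

\appendix

\section{Omitted proofs}
\label{sec:omitted}

We verify the textbook facts of Section~\ref{sec:prelim}, so that the reader can see that they hide no part of the argument.

\subsection{Rules (a)--(c)}

For $U\ge0$, $\E[U\mid\calG]$ is the a.s.\ unique $\calG$-measurable variable with values in $[0,\infty]$ that has the same integral as $U$ over every set in $\calG$. By uniqueness, this operation fixes constants and is additive and positively homogeneous. It is therefore monotone, and (a) follows from $Y^+\le Z^+$ and $Y^-\ge Z^-$.

Next let $W=U-V$, where $U,V\ge0$ and one of them is integrable. Since $W^+\le U$ and $W^-\le V$, the mean $\E[W]$ is defined. Conditioning the identity $W^++V=W^-+U$ and subtracting the finite terms gives $\E[W\mid\calG]=\E[U\mid\calG]-\E[V\mid\calG]$, and likewise $\E[W]=\E[U]-\E[V]$. For (c), take $U=\E[Y^+\mid\calG]$ and $V=\E[Y^-\mid\calG]$. For (b), take $U=a^++b^+Y^++b^-Y^-$ and $V=a^-+b^+Y^-+b^-Y^+$.

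\subsection{Continuity and supporting lines}

Let $f$ be concave and finite on an open interval containing $q$. The chord slope $(f(x)-f(q))/(x-q)$ is nonincreasing in $x\ne q$. It is therefore bounded near $q$, so $f$ is continuous at $q$. Its supremum $b$ over $x>q$ is finite and is at most each of its values for $x<q$. Hence $f(x)\le f(q)+b(x-q)$ on the whole interval, which gives a supporting line. Finally, a concave function is monotone near each end of its domain, so its limits there exist in $[-\infty,\infty]$.

\end{document}
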